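# Exact Conditions for the Tightness of Each of Shannon's Capacity Bounds for Classes of Two-Way Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known symmetry conditions determine the capacity region of a discrete memoryless two-way channel (TWC) by forcing Shannon's inner and outer bounds to coincide. We ask when each bound, taken alone, equals the capacity region. For every TWC with binary inputs, the outer bound is tight if and only if the two bounds coincide. For every TWC with binary inputs and outputs outside an explicit three-parameter family, the inner bound is tight if and only if the bounds coincide or one direction is noiseless. On the excluded family, we show that the channel marginals do not determine the answer. For arbitrary finite alphabets, we treat weighted sum rates whose inner-bound optimum uses every input letter. There we obtain exact tightness conditions for the inner bound for single-output TWCs, deterministic TWCs, and TWCs whose marginal matrices are positive with linearly independent columns.

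## I. Introduction

No single-letter formula is known for the capacity region $\mathcal C$ of a discrete memoryless two-way channel (TWC), in which each user may adapt its inputs to its past outputs. Shannon [1] gave an inner bound $\mathcal C_I$, formed with independent inputs, and an outer bound $\mathcal C_O$, formed with arbitrarily correlated inputs. The inner bound is tight exactly when adaptation is useless.

Weng, Song, Alajaji, and Linder [2] proved that $\mathcal C_I=\mathcal C_O$ when one direction has a state-independent optimal input and the other has state-independent mutual information. Their results extend conditions of Shannon [1] and of Chaaban, Varshney, and Alouini [3], and further conditions appear in [4]–[6]. Hekstra and Willems [7] gave a condition for $\mathcal C=\mathcal C_I$ for single-output TWCs. All of these conditions are sufficient ones. Their failure, and even the knowledge that $\mathcal C_I\ne\mathcal C_O$, leaves open whether either bound is tight. That question has been answered for particular channels, such as Dueck's example [8] and the binary multiplying channel [9]–[11].

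In this paper, we give conditions that are both necessary and sufficient.

- For binary inputs and any finite outputs, $\mathcal C=\mathcal C_O$ if and only if $\mathcal C_I=\mathcal C_O$ (Theorem 1).
- For three classes of TWCs with arbitrary finite alphabets, we decide whether the inner bound attains a weighted sum capacity, provided that its optimizing inputs have full support (Corollary 1 and Theorem 3).
- For binary inputs and outputs, outside the *single-fault* family of Definition 3, $\mathcal C=\mathcal C_I$ if and only if $\mathcal C_I=\mathcal C_O$ or one direction is noiseless (Theorem 4). No assumption on the optimizing inputs is needed.

Section II reviews the model and earlier results. Section III contains the new conditions. Section IV compares them with earlier ones and gives examples, and Section V concludes.

## II. Preliminaries

All alphabets are finite, input alphabets have at least two letters, and logarithms are natural. The binary entropy function is $H_{\rm b}$, and *distance* means total variation distance. User $j\in\{1,2\}$ sends $X_j\in\mathcal X_j$ and receives $Y_j\in\mathcal Y_j$ through a memoryless channel $P_{Y_1,Y_2|X_1,X_2}$.

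**Definition 1.** In a code of length $N$ and rates $(R_1,R_2)$, the messages $M_1,M_2$ are independent, and $M_j$ is uniform on $\lceil e^{NR_j}\rceil$ values. User $j$ sends $X_{j,t}=f_{j,t}(M_j,Y_j^{t-1})$ and estimates the other message from $(M_j,Y_j^N)$. The capacity region $\mathcal C$ is the closure of the set of rate pairs attainable with vanishing average error probability.

As in [2], we view the TWC as two one-way *links* with state, with marginal matrices
$$V_{x_2}(y_2|x_1)=P_{Y_2|X_1,X_2}(y_2|x_1,x_2),\qquad W_{x_1}(y_1|x_2)=P_{Y_1|X_1,X_2}(y_1|x_1,x_2).$$
Rows are indexed by inputs and columns by outputs. A *ray* of a matrix is the set of positive multiples of one of its nonzero columns.

For an input law $P$ and weights $\lambda=(\lambda_1,\lambda_2)\geq 0$, put
$$I_1(P)=I(X_1;Y_2|X_2),\quad I_2(P)=I(X_2;Y_1|X_1),\quad F_\lambda=\lambda_1I_1+\lambda_2I_2 .$$
The region $\mathcal C_O$ is the closed convex hull of the rectangles $[0,I_1(P)]\times[0,I_2(P)]$. The region $\mathcal C_I$ is defined in the same way using only product laws. Shannon proved that $\mathcal C_I\subseteq\mathcal C\subseteq\mathcal C_O$.

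Let $h_I(\lambda)\le h(\lambda)\le h_O(\lambda)$ be the maxima of $\lambda\cdot R$ over these three convex regions. Each region is determined by these maxima for *positive* $\lambda$, meaning $\lambda_1,\lambda_2>0$.

Let $C_j=\max_P I_j(P)$. This is the largest capacity of a matrix of the corresponding link, so $(C_1,0)$ and $(0,C_2)$ lie in $\mathcal C_I$. In particular, if $\mathcal C_I\neq\mathcal C_O$, then $C_1,C_2>0$, and every product law of full support has $I_1,I_2>0$.

**Proposition 1** ([2, Theorem 1]). *We have $\mathcal C_I=\mathcal C_O$ if*

1. *one input law achieves the capacity of every $V_{x_2}$, and*
2. *for every input law, the mutual information across $W_{x_1}$ does not depend on $x_1$.*

*The same holds with the users exchanged.*

**Definition 2.** A TWC is *rectangular* if some function $G$ of $(X_1,X_2,Y_1,Y_2)$ has the following properties:

- each $Y_j$ is a function of $(X_j,G)$;
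- for each $g$, the matrix $[P(g|x_1,x_2)]_{x_1,x_2}$ has rank at most one;
- for all independent inputs, $I(X_1;G|X_2)=I_1$ and $I(X_2;G|X_1)=I_2$.

The next result is the argument of Hekstra and Willems, applied after giving $G$ to both users.

**Proposition 2** (cf. [7]). *A rectangular TWC has $\mathcal C=\mathcal C_I$.*

*Proof.* Each $X_{j,t}$ is a function of $(M_j,G^{t-1})$. By the rank condition and induction, the messages, and hence the inputs, are independent given $G^{t-1}$. Moreover,
$$I(M_1;Y_2^N|M_2)\le I(M_1;G^N|M_2)\le\sum_t I(X_{1,t};G_t|X_{2,t},G^{t-1}),$$
and likewise for $M_2$. Fano's inequality and the third property complete the proof. ∎

We also use four standard facts.

- **Binning** [12]. A random bin index of rate above $H(T|K)$ allows an i.i.d. sequence of $T$'s to be recovered from the accompanying $K$'s with vanishing error probability.
- **Leftover hashing** [13]. Suppose that $P(U|K)\le e^{-x}$ outside an event of probability $\eta$. Apply to $U$ a uniformly random map into a set of size $M$. On average over the map, the pair formed by $K$ and the result is within distance $\eta+\frac12\sqrt{Me^{-x}}$ of $K$ paired with an independent uniform variable.
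- **Continuity** [14]. The entropy $H(Y|K)$ is uniformly continuous in the joint law, with a modulus that depends only on the alphabet size of $Y$.
- **Kronecker's theorem** [15]. If $\ell_1,\dots,\ell_k$ are linearly independent over $\mathbb Q$, then $\{(e^{i\omega\ell_1},\dots,e^{i\omega\ell_k}):\omega\in\mathbb R\}$ is dense in the $k$-torus.

## III. Conditions for the Tightness of Each Bound

### A. The outer bound

**Theorem 1.** *Let $\lambda$ be positive. Suppose that some $R\in\mathcal C$ satisfies $\lambda\cdot R=h_O(\lambda)$ and $R_j>\log(|\mathcal X_j|-1)$ for $j=1,2$. Then $h_I(\lambda)=h_O(\lambda)$.*

*Consequently, for every TWC with binary inputs, $h(\lambda)=h_O(\lambda)$ if and only if $h_I(\lambda)=h_O(\lambda)$, and $\mathcal C=\mathcal C_O$ if and only if $\mathcal C_I=\mathcal C_O$.*

*Proof.* We first recall the bound of Zhang, Berger, and Schalkwijk [10]. We write it in terms of random conditional input laws, as is done in [11] for the binary multiplying channel.

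For any code, the joint law of the messages and the first $t$ inputs and outputs depends on $m_1$ only through the factor
$$P(m_1)\prod_{i\le t}\mathbf 1\{x_{1,i}=f_{1,i}(m_1,y_1^{i-1})\}.$$
Thus, given $(X_1^t,Y_1^t)$, the message $M_1$ is independent of $(M_2,X_2^t,Y_2^t)$, and its conditional law does not depend on $Y_{1,t}$.

Let $T$ be a uniform time index. Put $U_j=(T,X_j^{T-1},Y_j^{T-1})$, $X_j=X_{j,T}$, and $Y_j=Y_{j,T}$. Then $X_1$ and $X_2$ are independent given $U_1$, and the chain rule gives
$$I(M_1;Y_2^N|M_2)\le I(M_1;X_1^N,Y_1^N)\le NH(X_1|U_1),$$
$$I(M_1;Y_2^N|M_2)\le N\big[H(Y_2|X_2,U_2)-H(Y_2|X_1,X_2)\big]=NI(X_1;Y_2|X_2,U_2).$$
The same statements hold with the users exchanged.

Take codes whose rates tend to $R$ and whose error probabilities vanish. The random laws $P_{X_1,X_2|U_j}$ lie in the compact set of product laws, so they converge in distribution along a subsequence. By Fano's inequality, the limits $\Pi_1,\Pi_2$, which have a common mean $P$, satisfy
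$$R_1\le\min\{\mathbb E H_{\Pi_1}(X_1),\ \mathbb E I_1(\Pi_2)\},\qquad R_2\le\min\{\mathbb E H_{\Pi_2}(X_2),\ \mathbb E I_2(\Pi_1)\}.\tag{1}$$

Write $\Pi_2=p\times q$. Then
$$I_1(P)-\mathbb E I_1(\Pi_2)=\mathbb E\sum_{x_2}q(x_2)\,D\big(pV_{x_2}\,\|\,P_{Y_2|X_2=x_2}\big)\ge0,\tag{2}$$
and there is a corresponding identity for $I_2$. Since $\lambda\cdot R=h_O(\lambda)$, the law $P$ maximizes $F_\lambda$ and both differences vanish.

By (1), $H(q)>\log(|\mathcal X_2|-1)$ with positive probability, and then $q$ has full support. Also, $\operatorname{supp}\Pi_2\subseteq\operatorname{supp}P$ almost surely. Hence (2) yields a law $p^*$ such that
$$\operatorname{supp}p^*\times\mathcal X_2\subseteq\operatorname{supp}P,\qquad p^*V_{x_2}=P_{Y_2|X_2=x_2}\quad\text{for all }x_2 .$$
Symmetrically, some $q^*$ satisfies $q^*W_{x_1}=P_{Y_1|X_1=x_1}$ for all $x_1$.

By the support inclusion, $P_t=(1-t)P+t\,(p^*\times q^*)$ is a probability law for $t\in[-\epsilon,1]$, for some $\epsilon>0$. All these laws induce the same $P_{Y_2|X_2}$ and $P_{Y_1|X_1}$, so $F_\lambda(P_t)$ is affine in $t$. It is maximal at the interior point $t=0$ and is therefore constant. Thus $F_\lambda(p^*\times q^*)=h_O(\lambda)$.

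For binary inputs, the rate hypothesis reads $R_1,R_2>0$. A pair in $\mathcal C$ with a zero coordinate already lies in $\mathcal C_I$, which proves the remaining assertions. ∎

### B. A coding scheme that exceeds the inner bound

Fix a product law $P_1\times P_2$ whose rates $I_1,I_2$ are positive. A *trial* is the following experiment.

1. The users draw independent finite random variables $A_1,A_2$.
2. User $j$ sends a word $X_j^n$, which is a function of $A_j$ and has law $P_j^n$.
3. User $j$ announces a function $T_j$ of $A_j$ noiselessly. It then knows $K_j=(A_j,Y_j^n,T_1,T_2)$.
4. On an event $S$ of positive probability, which is determined by $K_1$ and also by $K_2$, the channel is used once more. The input $X_j'$ is a function of $K_j$, and the output is $Y_j'$.

Put $J_1=I(A_1;Y_2'|K_2,S)$ and $J_2=I(A_2;Y_1'|K_1,S)$, where we condition on the occurrence of $S$.

The next lemma shows that the announcements cause no loss of rate. This is Schalkwijk's bootstrapping principle [9]; see also [11, Proposition 1].

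**Lemma 1.** *For every trial there is $\eta>0$ such that $(1-\eta)(I_1,I_2)+\eta(J_1,J_2)\in\mathcal C$.*

*Proof.* Let $\pi=\Pr(S)$, $H_1=H(T_1|A_2,Y_2^n)$, and $H_2=H(T_2|A_1,Y_1^n)$. Give $Y_j'$ a dummy value outside $S$. By the chain rule,
$$I(A_1;K_2,Y_2')=nI_1+H_1+\pi J_1,\tag{3}$$
and likewise for $A_2$. Choose an integer $n'$ with $n'I_j>H_j$ for both $j$, and a small $\delta>0$.

We run $B$ trials in parallel and count rates per trial. User $j$ encodes a message of rate $nI_j+H_j+\pi J_j-\delta$ into a word $A_j^B$ from an i.i.d. random codebook. Transmission has three phases.

- The first $Bn$ channel uses carry out step 2.
- The next $Bn'$ uses carry a nonadaptive code of rates $n'I_j-\delta$. It conveys a random bin index of $T_j^B$ at rate $H_j+\delta$, together with a fresh message of rate $n'I_j-H_j-2\delta$.
- The last $\lceil B(\pi+\delta)\rceil$ uses carry out step 4 for the trials in which $S$ occurs.

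Averaged over the codebooks, the transmitted words are i.i.d. Hence, with probability tending to one, the announcements are recovered and the last phase is long enough. The scheme then agrees with $B$ independent trials, and (3) shows that joint typicality decoding succeeds. Some fixed codebooks and bins therefore have vanishing error probability.

As $\delta\to0$, the rate of user $j$ per channel use tends to $[(n+n')I_j+\pi J_j]/(n+n'+\pi)$. ∎

We build trials from *cells*. In a cell of length $d$, user 1 holds a bit $\theta$ and sends $X_1^d\sim\mu_\theta$. Independently, user 2 draws a bit $U$ and a word $X_2^d$ from a fixed joint law. When $Y_1=Y_2$, a cell may also prescribe an output word that has positive probability for both values of $\theta$. All laws of the cell are then conditioned on receiving that word.

For a cell, let $H^{(\theta)}=H(U|X_1^d,Y_1^d)$ under the given $\theta$, and let
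$$\Delta=|H^{(0)}-H^{(1)}|.$$
Let $\tau$ be the distance between the laws of $(U,X_2^d,Y_2^d)$ under $\theta=0$ and $\theta=1$. Thus $\Delta$ measures how much $\theta$ affects what user 1 learns, and $\tau$ measures how well user 2 can detect $\theta$.

**Lemma 2.** *Let $\lambda$ be positive, and let $P_1\times P_2$ attain $h_I(\lambda)$ with $I_1,I_2>0$. Suppose that there are cells, using only letters in the supports of $P_1$ and $P_2$, with $\Delta>0$ and with $\tau/\Delta^2$ arbitrarily small. If $h_I(\lambda)<h_O(\lambda)$, then $h_I(\lambda)<h(\lambda)$.*

The proof turns cells into oblivious transfer by binning and hashing, a technique from cryptography over noisy channels [16], [17].

*Proof.* Choose a positive law $P^*$ with rational entries and $F_\lambda(P^*)>h_I(\lambda)$. Choose $k$ so that every $kP^*(x_1|x_2)$ is an integer. Identify $\mathcal X_1$ with a cyclic group, and fix $\epsilon>0$.

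*Step 1: locks.* Relabel $\theta$ so that $H^{(0)}=H^{(1)}+\Delta$. A *lock* consists of $m=\lceil\Lambda/\Delta^2\rceil$ independent cells with the same $\theta$, where $\Lambda$ is a large constant. Let $O$ denote user 1's inputs and outputs in the lock.

The variable $-\log P(U^m|O)$ has mean $mH^{(\theta)}$. Its variance is at most $2m$, because $x\log^2x<1$ on $(0,1]$. It therefore deviates from its mean by more than $m\Delta/4$ with probability at most $32/\Lambda$. Note also that $m\Delta\ge\Lambda$.

Apply two independent random maps to $U^m$. The first, $\mathsf{bin}$, has $\lceil e^{m(H^{(1)}+\Delta/2)}\rceil$ values. The second, $\mathsf{pad}$, takes values in $\mathcal X_1$. On average over the maps, the following hold.

- If $\theta=1$, user 1 searches the announced bin for a word of conditional probability at least $e^{-m(H^{(1)}+\Delta/4)}$. It recovers $U^m$, and hence $\mathsf{pad}$, with error probability at most $32/\Lambda+e^{-\Lambda/4}$.
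- If $\theta=0$, leftover hashing shows that $(\mathsf{bin},\mathsf{pad})$ is within distance $32/\Lambda+\sqrt{|\mathcal X_1|}\,e^{-\Lambda/8}$ of being uniform and independent of $O$.

Choose $\Lambda$ so that these two bounds sum to at most $\epsilon$. This choice does not depend on the cell. Next choose the cell so that $m\tau\le(\Lambda+1)\tau/\Delta^2\le\epsilon$. Finally, fix maps for which the error probability and the distance are both at most $\epsilon$.

*Step 2: the trial.* User 2 draws $X_2'\sim P^*_{X_2}$. It forms a uniformly ordered list $Z_1,\dots,Z_k$ in which each letter $x_1$ occurs $kP^*(x_1|X_2')$ times. User 1 draws a uniform index $c\in\{1,\dots,k\}$.

The users run $k$ locks, with $\theta=1$ in lock $c$ and $\theta=0$ in the others. For every $i$, user 2 announces $\mathsf{bin}_i$ and $Z_i+\mathsf{pad}_i$. User 1 takes $X_1'$ to be its resulting estimate of $Z_c$.

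This procedure uses $n=kmd$ symbols, whose law $\nu_j$ need not be $P_j^n$. However, the support assumption allows us to write $P_j^n=\pi_j\nu_j+(1-\pi_j)\nu_j'$ for some $\pi_j>0$ and some law $\nu_j'$. User $j$ tosses a private coin, follows the procedure with probability $\pi_j$, and otherwise sends a sample from $\nu_j'$. It includes the coin in its announcement.

Let $A_j$ consist of the variables drawn by user $j$. Let $S$ be the event that both users followed the procedure and that all prescribed output words, if any, were received. This defines a trial.

*Step 3: its value.* Condition on $S$. Each value of $c$ produces the same number of cells of each kind, so $c$ remains uniform and independent of $(X_2',Z_1,\dots,Z_k)$. Given $c$, the cells are independent of each other and of $(X_2',Z_1,\dots,Z_k)$. The pair $(Z_c,X_2')$ has law $P^*$ and, by the random ordering, is independent of $c$.

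Replace $X_1'$ by $Z_c$ in the last channel use. This changes the joint law by at most $\epsilon$. Both inputs are now functions of $(A_1,A_2)$, so
$$H(Y_2'|K_2,A_1)=H_{P^*}(Y_2|X_1,X_2),\qquad H(Y_1'|K_1,A_2)=H_{P^*}(Y_1|X_1,X_2).$$

For every $c$, the law of $K_2$ is within $m\tau\le\epsilon$ of its law when all cells have $\theta=0$. In that comparison experiment $c$ is independent of $K_2$, so $Z_c$ has law $P^*(\cdot|X_2')$ given $K_2$. By continuity,
$$H(Y_2'|K_2)\ge H_{P^*}(Y_2|X_2)-o(1)\qquad(\epsilon\to0).$$

Similarly, replacing $(\mathsf{bin}_i,\mathsf{pad}_i)$ for $i\ne c$ by independent uniform variables changes the law of $(K_1,Z_c,X_2')$ by at most $k\epsilon$. After this replacement, $X_2'$ has law $P^*(\cdot|Z_c)$ given $(K_1,Z_c)$. Hence
$$H(Y_1'|K_1)\ge H(Y_1'|K_1,Z_c)\ge H_{P^*}(Y_1|X_1)-o(1).$$

Using continuity once more to restore $X_1'$, we obtain $J_j\ge I_j(P^*)-o(1)$. Thus $\lambda\cdot J>h_I(\lambda)$ for small $\epsilon$, and Lemma 1 completes the proof. ∎

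### C. The inner bound for arbitrary finite alphabets

For $a,a'\in\mathcal X_1$ and $b\in\mathcal X_2$, define
$$\sigma(a,a',b)=\sum_{y:\,V_b(y|a)=0}V_b(y|a'),\qquad \gamma(a,a',b)=\sum_{y\in\mathcal N(a,a')}W_{a'}(y|b).$$
Here $\mathcal N(a,a')$ is the set of outputs whose column in $W_{a'}$ lies on no ray of $W_a$.

Suppose that user 2 sends $b$ and user 1 replaces $a$ by $a'$. Then $\sigma$ is the probability that user 2 can rule out $a$, while $\gamma$ is the probability that user 1 sees likelihood ratios that are impossible under $a$. We write $\sigma'$ and $\gamma'$ for the same quantities with the users exchanged.

**Theorem 2.** *Let $\lambda$ be positive, and let $P_1\times P_2$ attain $h_I(\lambda)$ with $I_1,I_2>0$. Compute $\sigma,\gamma,\sigma',\gamma'$ after deleting the input letters outside the supports of $P_1$ and $P_2$. If $\sigma<\gamma^6$ or $\sigma'<(\gamma')^6$ for some triple, then*
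$$h(\lambda)=h_I(\lambda)\iff h_I(\lambda)=h_O(\lambda).$$

*Proof.* One implication is immediate. For the other, it suffices by symmetry to construct the cells required in Lemma 2 from a triple $(a,a',b)$ with $\sigma<\gamma^6$.

*Step 1: what user 2 can detect.* Call a group of $L$ inputs of user 1 *plain* if it equals $a^L$. Call it *marked* if one uniformly chosen position has been changed to $a'$.

Suppose that user 2 sends $b^L$. Relative to its output law for a plain group, its output law for a marked group has singular mass $\sigma$. The remaining part has density
$$\frac1L\sum_{i=1}^L \frac{V_b(y_i|a')}{V_b(y_i|a)},$$
which tends in mean to $1-\sigma$. The distance $\tau_L$ between the two laws therefore tends to $\sigma$. Fix $L$ with $\tau_L<\gamma^6$.

*Step 2: choice of phases.* Let $Q_0,Q_1$ be positive laws on $\operatorname{supp}P_2$. For $s=\frac12+i\omega$ and $x\in\{a,a'\}$, put
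$$\phi_x=\sum_y (Q_0W_x)(y)^{1-s}\,(Q_1W_x)(y)^{s},$$
where zero columns are omitted. A column on the ray of $v$ contributes a term of phase $\omega\ell_v$, where $\ell_v=\log(\langle Q_1,v\rangle/\langle Q_0,v\rangle)$. The constant ray has $\ell_v=0$.

We claim that, for almost every $(Q_0,Q_1)$, the numbers $\ell_v$ of the distinct nonconstant rays of $W_a$ and $W_{a'}$ are independent over $\mathbb Q$. Indeed, an integer relation $\sum_vn_v\ell_v=0$ that holds on a set of positive measure holds identically, by analyticity. This gives an identity of rational functions
$$\prod_v\langle Q,v\rangle^{n_v}=\text{const}\cdot\langle Q,\mathbf 1\rangle^{\sum_v n_v}.$$
The linear forms are pairwise nonproportional, so unique factorization forces every $n_v$ to vanish. There are only countably many relations, which proves the claim.

Assign a sign $\zeta\in\{\pm1\}$ to all rays of $W_a$, and the sign $-\zeta$ to the other rays of $W_{a'}$. Choose $\zeta$ so that the constant ray, if present, receives $+1$. Take $Q_0,Q_1$ as in the claim and close to the point mass at $b$. By Kronecker's theorem, we can choose $\omega$ so that every $e^{i\omega\ell_v}$ is close to its assigned sign. Then $\phi_a$ is arbitrarily close to $\zeta$, and $\phi_{a'}$ is arbitrarily close to $\zeta(1-2\gamma)$. Hence
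$$g:=\tfrac12|\phi_a|^{L-1}|\phi_a-\phi_{a'}|$$
is arbitrarily close to $\gamma$.

For $X_2^L\sim Q_u^L$, consider the distance between the plain and marked laws of $(X_2^L,Y_2^L)$. Let $t$ be its maximum over $u\in\{0,1\}$. It is arbitrarily close to $\tau_L$, so we can fix $Q_0,Q_1,\omega$ with
$$t<g^6.\tag{4}$$

*Step 3: the cell.* Use $r$ groups. Under $\mu_\theta$, the marked groups form a uniformly chosen subset whose size has parity $\theta$. Thus
$$\mu_0-\mu_1=2\left(\frac{\text{plain}-\text{marked}}2\right)^{\otimes r}.\tag{5}$$
For a parameter $z>0$, let $\Pr(U=1)=z/(1+z)$ and $X_2^{rL}\sim Q_U^{rL}$. Conditioning on $U$ and using (5), we get $\tau\le t^r$ for every $z$.

It remains to bound $\Delta$ from below. Put $\kappa(x,y)=(x+y)\log(x+y)-x\log x-y\log y$. Fix an input word of user 1, and let $p_u$ be its output law given $U=u$. For this word,
$$(1+z)\,H(U|Y_1^{rL})=\sum_y\kappa\big(p_0(y),zp_1(y)\big).$$
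The second derivative of $\kappa(1,z)$ is $-1/(z(1+z))$. Two integrations by parts and Euler's beta integral give
$$\int_0^\infty\kappa(x,zy)\,z^{-s-1}dz=x^{1-s}y^s\,M(s),\qquad M(s)=\frac{\pi}{s(1-s)\sin\pi s}\ne0.$$

Sum over output words and average using (5). With $D(z)=H^{(0)}-H^{(1)}$, we obtain
$$\left|\int_0^\infty(1+z)D(z)\,z^{-s-1}dz\right|=2|M(s)|\,g^r.\tag{6}$$
Let $D^*=\sup_z|D(z)|$. Since $|D(z)|\le H_{\rm b}(z/(1+z))$, the left side of (6) is at most
$$(D^*)^{1/3}\int_0^\infty(1+z)\,z^{-3/2}\,H_{\rm b}\!\left(\frac z{1+z}\right)^{2/3}dz .$$
Up to logarithmic factors, the integrand is $z^{-5/6}$ near zero and $z^{-7/6}$ near infinity, so the integral is finite.

Consequently, some $z$ gives $\Delta\ge c_0\,g^{3r}$, with $c_0>0$ independent of $r$. By (4),
$$\tau/\Delta^2\le c_0^{-2}(t/g^6)^r\longrightarrow0 .\qquad∎$$

**Corollary 1.** *Suppose that every marginal matrix has positive entries and linearly independent columns. Let $\lambda$ be positive, with $h_I(\lambda)$ attained by a product law of full support. Then $h(\lambda)=h_I(\lambda)$ if and only if $h_I(\lambda)=h_O(\lambda)$.*

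*Proof.* Suppose that $h_I(\lambda)<h_O(\lambda)$. The columns of a stochastic matrix sum to $\mathbf 1$, so linearly independent columns are determined by their rays. By Proposition 1, the set of rays must therefore vary with the state in at least one link. By positivity, some triple has $\gamma>0=\sigma$ or $\gamma'>0=\sigma'$. Theorem 2 applies. ∎

We next consider single-output TWCs, where $Y_1=Y_2=Y$, and deterministic TWCs, where $Y_j=y_j(X_1,X_2)$. The relevant conditions are, respectively, the following.

- **(S)** For no $y$ does $[P(y|x_1,x_2)]_{x_1,x_2}$ contain a nonsingular $2\times2$ submatrix with at least three positive entries.
- **(D)** Whenever $y_2(a',b)=y_2(a,b)$ and $y_1(a,b')=y_1(a,b)$, we also have $y_1(a',b')=y_1(a',b)$ and $y_2(a',b')=y_2(a,b')$.

The negations of (S) and (D) are known in secure computation as the completeness criteria of Kilian [18] and of Kraschewski and Müller-Quade [19].

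**Theorem 3.** *Let $\lambda$ be positive, with $h_I(\lambda)$ attained by a product law of full support. For a single-output TWC, $h(\lambda)=h_I(\lambda)$ if and only if $h_I(\lambda)=h_O(\lambda)$ or (S) holds. For a deterministic TWC, the same is true with (D) in place of (S).*

*Proof.* For sufficiency, we show that (S) and (D) each make the TWC rectangular.

Under (S), a $2\times2$ submatrix with three positive entries is singular, so its fourth entry is positive. Each matrix therefore splits into positive rank-one blocks on disjoint sets of rows and columns. Let $G$ consist of $Y$ and the block containing $(X_1,X_2)$.

Under (D), associate with each $(a,b)$ the rectangle
$$\{x_1:y_2(x_1,b)=y_2(a,b)\}\times\{x_2:y_1(a,x_2)=y_1(a,b)\}.$$
By (D), moving along a row or column of this rectangle leads to a point with the same associated rectangle. The rectangles thus partition $\mathcal X_1\times\mathcal X_2$. Let $G$ be the one containing $(X_1,X_2)$.

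In both cases the rank condition holds, and $(X_j,G)$ and $(X_j,Y_j)$ determine each other. Proposition 2 applies.

For necessity, assume that $h_I(\lambda)<h_O(\lambda)$. Suppose that (D) fails, say with $y_1(a',b')\ne y_1(a',b)$. Then $\sigma(a,a',b)=0$ and $\gamma(a,a',b)=1$, so Theorem 2 gives $h(\lambda)>h_I(\lambda)$.

Suppose that (S) fails at $y$. Let $w$ be the offending submatrix, with rows $a,a'$ and columns $b,b'$, where row $a$ is positive. Form a cell of length two as follows:

- $\mu_0$ is concentrated on $(a,a)$, and $\mu_1$ is uniform on $\{(a,a'),(a',a)\}$;
- a fair bit $U$ selects $(b,b')$ or $(b',b)$;
- the prescribed output word is $(y,y)$.

For each $\theta$, this word has a positive probability that does not depend on $U$. Hence $U$ remains fair, $\tau=0$, and $H^{(0)}=\log2$. For $\theta=1$, user 1's posterior odds on $U$ are $w_{ab}w_{a'b'}:w_{ab'}w_{a'b}$ or the reverse. These odds are uneven, so $\Delta>0$, and Lemma 2 applies. ∎

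### D. The inner bound for binary channels

For binary inputs, the support assumptions can be removed when whole regions are compared.

**Lemma 3.** *Let the inputs be binary and $C_1,C_2>0$. Then there is a positive $\lambda$ for which $h_I(\lambda)$ is attained by a product law with $I_1,I_2>0$, hence of full support. If $\mathcal C_I\ne\mathcal C_O$, then $\lambda$ can be chosen so that also $h_I(\lambda)<h_O(\lambda)$.*

*Proof.* We start with an estimate of the kind studied by Shulman and Feder [20]. Let $I(p)$ be the mutual information of a binary-input channel with rows $w_0,w_1$ when letter 1 has probability $p$. Let its capacity be $C=I(p^*)>0$, and put $\psi(p)=-p\log p\le1/e$. The function
$$pI''(p)=-\sum_y\frac{(w_1(y)-w_0(y))^2}{w_1(y)+w_0(y)(1-p)/p}$$
is nonincreasing, while $p\psi''(p)=-1$. Thus $I-C\psi/\psi(p^*)$ is first convex and then concave, where either part may be empty. It vanishes at $0$, $p^*$, and $1$, so it is nonnegative on $[p^*,1]$.

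Exchanging the letters when $p<p^*$, we get $I(p)\ge eC\min\{\psi(p),\psi(1-p)\}$. At $\rho=e^{-1/2}$ the minimum is $\psi(\rho)=\rho/2$, and therefore $\rho I(\rho)\ge C/2$.

Let each user give probability $\rho$ to a letter that maximizes the capacity of its incoming link. This product law has $I_j\ge C_j/2$ for both $j$. At $\lambda^*=(1/C_1,1/C_2)$ its value is at least 1, whereas a law with a zero rate has value at most 1. This proves the first assertion.

Suppose that the second assertion fails. Consider the nonempty open set of $t\in(0,1)$ on which $h_I(t,1-t)<h_O(t,1-t)$. It omits the direction of $\lambda^*$. Throughout this set $h_I=\max\{tC_1,(1-t)C_2\}$, so $h_I$ is affine on each component interval. The convex function $h_O$ agrees with $h_I$ at the endpoints of such an interval. Thus $h_O\le h_I$ inside it, a contradiction. ∎

A TWC is *binary* if all four alphabets are binary. A link of a binary TWC is *noiseless* if both of its matrices are permutation matrices.

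**Definition 3.** A binary TWC is *single-fault* if, after renaming the inputs and permuting the columns of each marginal matrix,
$$W_1=V_1=\begin{pmatrix}1&0\\0&1\end{pmatrix},\qquad W_0=\begin{pmatrix}1-\alpha&\alpha\\0&1\end{pmatrix},\qquad V_0=\begin{pmatrix}1-\beta&\beta\\0&1\end{pmatrix}$$
with $0<\alpha,\beta<1$. Errors then occur only at the input pair $(0,0)$. The third parameter of the family is the probability that both users receive an error there.

**Theorem 4.** *For a binary TWC that is not single-fault, $\mathcal C=\mathcal C_I$ if and only if $\mathcal C_I=\mathcal C_O$ or one of the two links is noiseless.*

*Proof.* If $V_0$ and $V_1$ are permutation matrices, then $G=(X_1,Y_1)$ satisfies Definition 2. Together with the symmetric case, this proves sufficiency.

Now suppose that $\mathcal C=\mathcal C_I\ne\mathcal C_O$ and that neither link is noiseless. We show that the TWC is single-fault. By Lemma 3 and Theorem 2, every triple satisfies
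$$\sigma\ge\gamma^6,\qquad\sigma'\ge(\gamma')^6.\tag{7}$$

A $2\times2$ stochastic matrix with equal rows has only the constant ray. Any other one has two nonconstant rays, which determine it up to column order. By Proposition 1, we may therefore assume that $W_0$ and $W_1$ have different sets of rays. Each of them then has a ray that the other lacks.

Choose $b$ such that $V_b$ is not a permutation matrix, and let $b'$ be the other letter. The rows of $V_b$ have nested supports. Name the letters of $\mathcal X_1$ so that $\operatorname{supp}V_b(\cdot|a')\subseteq\operatorname{supp}V_b(\cdot|a)$. Below, columns of $W$ are written in the order $(b,b')$, and columns of $V$ in the order $(a,a')$.

Since $\sigma(a,a',b)=0$, (7) gives $\gamma(a,a',b)=0$. Thus the only ray of $W_{a'}$ that $W_a$ lacks is that of $(0,1)$. It follows that $W_{a'}$ has columns $(1,1-u)$ and $(0,u)$ with $0<u\le1$. It also follows that $W_a$ has a column $(1-\alpha)(1,1-u)$ with $0<\alpha<1$, and that its other column lies on no ray of $W_{a'}$.

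We now apply (7) four more times.

1. Since $\gamma(a',a,b)=\alpha>0$, we have $\sigma(a',a,b)>0$. Hence $V_b$ has columns $(1-\beta,0)$ and $(\beta,1)$ with $0<\beta<1$.
2. Since $\gamma(a,a',b')=u>0$, we have $\sigma(a,a',b')>0$. Hence $V_{b'}$ has columns $(1,1-v)$ and $(0,v)$ with $0<v\le1$.
3. The column $(\beta,1)$ lies on no ray of $V_{b'}$, so $\gamma'(b',b,a')=1$. Hence $\sigma'(b',b,a')=1$, which forces $u=1$.
4. Now $W_a$ has columns $(1-\alpha,0)$ and $(\alpha,1)$, so $\gamma(a',a,b')=1$. Hence $\sigma(a',a,b')=1$, which forces $v=1$.

These are the matrices of Definition 3 with $a=b=0$. ∎

## IV. Discussion and Examples

### A. Comparison with Other Conditions

The conditions of [1]–[4] for memoryless TWCs imply $\mathcal C_I=\mathcal C_O$, so they fall under the first alternative of each criterion above. Theorems 1 and 4 also decide what happens when the bounds differ.

**Corollary 2.** *For a binary TWC that is not single-fault, exactly one of the following holds.*

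1. *The bounds coincide, and $\mathcal C_I=\mathcal C=\mathcal C_O$.*
2. *The bounds differ, one link is noiseless, and $\mathcal C_I=\mathcal C\subsetneq\mathcal C_O$.*
3. *The bounds differ, neither link is noiseless, and $\mathcal C_I\subsetneq\mathcal C\subsetneq\mathcal C_O$.*

The two strict inclusions known for the binary multiplying channel [9], [10] are one instance of the third case. Unlike those works, our proofs give no useful numerical estimate of the gaps.

**Remark 1.** Lemma 3 also applies to binary inputs with larger outputs. For example, a binary-input single-output TWC has $\mathcal C=\mathcal C_I$ if and only if $\mathcal C_I=\mathcal C_O$ or (S) holds. In this class, coincidence of the bounds and the argument of [7] thus account for every channel on which adaptation is useless.

### B. Examples

For binary inputs, let $\Phi_x(p)$ and $\Psi_x(q)$ be the mutual informations across $V_x$ and $W_x$, where $p=\Pr(X_1=1)$ and $q=\Pr(X_2=1)$. Take $\lambda$ and a full-support maximizer $(p,q)$ from the first assertion of Lemma 3. Stationarity in $p$ gives
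$$\lambda_1\big[(1-q)\Phi_0'(p)+q\Phi_1'(p)\big]+\lambda_2\big[\Psi_1(q)-\Psi_0(q)\big]=0,\tag{8}$$
and there is a corresponding equation for $q$.

Now add $t$ to $P(0,0)$ and $P(1,1)$, and subtract $t$ from the other two entries. The derivative of $F_\lambda$ at $t=0$ is
$$\lambda_1\big[\Phi_1'(p)-\Phi_0'(p)\big]+\lambda_2\big[\Psi_1'(q)-\Psi_0'(q)\big].\tag{9}$$
If (9) is nonzero, then $h_I(\lambda)<h_O(\lambda)$.

**Example 1** (self-interference). Let $W_{x_1}$ and $V_{x_2}$ be binary symmetric channels with crossover probabilities $\epsilon_1(x_1)$ and $\epsilon_2(x_2)$ in $(0,\frac12)$. The two noises may be coupled arbitrarily. If either $\epsilon_j$ is constant, Proposition 1 gives $\mathcal C_I=\mathcal C=\mathcal C_O$.

Otherwise, label the inputs so that $\epsilon_j(1)<\epsilon_j(0)$. With $r_x=1-2\epsilon_2(x)$, we have
$$\Phi_x'(p)=-2r_x\operatorname{artanh}\big(r_x(2p-1)\big).$$
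Since $\Psi_1(q)>\Psi_0(q)$, (8) forces $p>\frac12$, and likewise $q>\frac12$. Both brackets in (9) are then negative, so $\mathcal C_I\subsetneq\mathcal C\subsetneq\mathcal C_O$. In this family, the conditions of Proposition 1 are therefore necessary for either bound to be tight, however weak the self-interference is.

**Example 2** (one noiseless link). Consider a binary TWC in which $V_0,V_1$ are permutation matrices, so that $\Phi_0=\Phi_1$. If (9) vanishes, stationarity in $q$ forces $\Psi_0'(q)=\Psi_1'(q)=0$. Hence $\mathcal C_I=\mathcal C\subsetneq\mathcal C_O$ whenever $W_0$ and $W_1$ have no common capacity-achieving input.

**Example 3** (the excluded family). Take a single-fault TWC with $\alpha=\beta=\frac12$. Then $\Psi_x=\Phi_x$, with
$$\Phi_1'(p)=\log\frac{1-p}p,\qquad\Phi_0'(p)=\frac12\log\frac{4(1-p)}{1+p}.$$
Again (8) forces $p,q>\frac12$. Since $\Phi_1'<\Phi_0'$ on $(1/\sqrt5,1)$, expression (9) is negative and $h_I(\lambda)<h_O(\lambda)$. Consider two couplings of the errors at $(0,0)$.

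- If exactly one user receives an error, then $G=(Y_1,Y_2)$ satisfies Definition 2. Hence $\mathcal C=\mathcal C_I$.
- If both or neither receive an error, then $X_1+Y_1=X_2+Y_2$ as integers. The TWC is equivalent to the single-output channel with this sum as its output. The matrix of output 1 is $\left(\begin{smallmatrix}1/2&1\\1&0\end{smallmatrix}\right)$, which violates (S). Hence $\mathcal C\ne\mathcal C_I$ by Theorem 3.

These two channels have the same marginals. Thus no criterion stated in terms of the marginals can decide the tightness of $\mathcal C_I$ on the whole single-fault family.

**Example 4** (larger inputs). The following variant of Dueck's construction [8] shows that the last assertion of Theorem 1 does not extend to all input alphabets.

Let $X_j=(S_j,D_j)\in\mathbb Z_3\times\{\pm1\}$. Let $G=S_1-S_2\in\{\pm1\}$ if $S_1\ne S_2$, and let $G$ be an independent fair sign otherwise. The channel also draws independent uniform variables $N_1\in\mathbb Z_3$ and $\xi\in\{\pm1\}$, and sets $N_2=N_1-\xi$. The outputs are
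$$Y_1=(G,N_1,\xi D_2),\qquad Y_2=(G,N_2,\xi D_1).$$

The last two components of either output are independent of the inputs and $G$, so $I_1,I_2\le\log2$. Equality in both with independent inputs would require $S_1$ and $S_2$ to have disjoint supports, each of size at least two. This is impossible, so $(\log2,\log2)\notin\mathcal C_I$.

Now let user $j$ set $S_j$ equal to the previous $N_j$. Then $G$ reveals the previous $\xi$, and with it the other user's previous $D$. Hence $\mathcal C_I\subsetneq\mathcal C=\mathcal C_O=[0,\log2]^2$.

## V. Conclusions

For binary inputs, Shannon's outer bound is tight only when it coincides with the inner bound. For binary TWCs outside the single-fault family, the inner bound is tight in exactly one further case, that of a noiseless link. Exact conditions for the inner bound were also obtained for three classes with larger alphabets, at weights whose optimizing inputs have full support. We have not classified the single-fault family, where the answer depends on how the errors are coupled. For larger alphabets, the cases not covered by Proposition 2 and Theorems 1–3 are also left open.
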